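# The Benchmark Governs the Convergence of KKT Residuals in Sample Average Approximation of Stochastic Programs with Second Order Dominance Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sun and Xu proved convergence of stationary points in the sample average approximation (SAA) of programs with second order dominance constraints, assuming that the constraint is continuously differentiable in the decision at every threshold. We show that the deciding object is the benchmark, clipped to the interval of thresholds. Consider continuously differentiable integrands with an integrable envelope, and decisions in a compact set. If the constraint is differentiable at those thresholds which are atoms of the clipped benchmark, then the true KKT residual of the SAA KKT pairs, divided by one plus the multiplier norm, tends to zero uniformly with probability one. For a benchmark compatible with Slater's condition, no atom can be exempted.

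For bounded data we also prove finite sample bounds with Gaussian tails. With $n$ variables, $N$ samples and a clipped benchmark of bounded density, the normalized residual is $O(\sqrt{n/N})$ for integrands with Lipschitz gradients. No continuity of the outcome distribution and no Vapnik–Chervonenkis or definability condition is needed. For portfolio models on an $\ell_1$ ball, it is $O((\log n/N)^{1/3})$ in the maximum norm. Both orders are attained in the worst case, the second when $n\ge N^2$.

**Key words.** Second order dominance, sample average approximation, KKT residual, exponential convergence, lower bounds

**AMS subject classification:** 90C15, 90C31, 90C34

## 1 Introduction

We study the stochastic program

$$\min_{z\in Z_0}\ \mathbb E[H(z,\xi)]\quad\text{s.t.}\quad G(z,\xi)\succeq_2 Y(\xi). \tag{1.1}$$

Here $Z_0\subset\mathbb R^n$ is closed and convex, and $\xi$ is a random vector with law $P$. The cost $H$ and the outcome $G$ are continuously differentiable in $z$, and $Y$ is a benchmark. The model is due to Dentcheva and Ruszczyński [6]. Its constraint says that $\mathbb E(\eta-G)_+\le\mathbb E(\eta-Y)_+$ for every threshold $\eta\in\mathbb R$.

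This system violates Slater's condition. The usual remedies are to confine $\eta$ to a compact interval [6, 16] or to allow a tolerance [9]. To cover both, we fix $a<b$ and $\varepsilon\ge0$ and take as the *true problem*

$$\begin{array}{ll}\min\limits_{z\in Z_0}& h(z):=\mathbb E[H(z,\xi)]\\ \text{s.t.}& f(z,\eta):=\mathbb E[(\eta-G(z,\xi))_+-(\eta-Y(\xi))_+]-\varepsilon\le0,\quad\forall\eta\in[a,b].\end{array} \tag{1.2}$$

Replacing the expectations by averages over an i.i.d. sample $\xi^1,\dots,\xi^N$ gives the *SAA problem*

$$\min_{z\in Z_0}\ h_N(z)\quad\text{s.t.}\quad f_N(z,\eta)\le0,\quad\forall\eta\in[a,b]. \tag{1.3}$$

Hu, Homem-de-Mello and Mehrotra [9] analysed the optimal values and solutions of such approximations, and Liu and Xu [11] studied their stability. Sun and Xu [16] worked directly with the Karush–Kuhn–Tucker (KKT) systems, for $\varepsilon=0$. Their Theorem 3.1 shows that cluster points of SAA KKT pairs are true KKT pairs. It assumes that $\xi$ has bounded support and that $f(\cdot,\eta)$ is continuously differentiable for every $\eta$. Their Theorems 4.1 and 4.2 give exponential convergence of the KKT mapping and of the stationary points, with unspecified constants. These two theorems require a continuous $\xi$ and $\nabla_\xi G\ne0$ on the relevant level sets of $G$.

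Later work separates two questions. The first is whether an SAA stationary point lies *near* a true one. Graphical laws of large numbers answer this question in considerable generality; see Shapiro and Xu [15], Davis and Drusvyatskiy [5] and Le [10].

The second question is whether the computed point *itself* nearly satisfies the true optimality conditions. It is normally approached through a uniform law for subdifferentials. Tian and Royset [17] showed that such a law can fail even for the positive part of a smooth random function, which is the integrand in (1.2). The known sufficient conditions all restrict the outcome. They include smoothness of the expectation [15, 16], finite Vapnik–Chervonenkis (VC) dimension (Ruan [13]), and separability or definability (Tian and Royset [18]). For linear outcomes, [13] gives the order $\sqrt{n/N}$ up to logarithms. Foster, Sekhari and Sridharan [8] obtain dimension-free bounds for a related nonsmooth model under a margin assumption.

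We show that for dominance constraints such restrictions can be replaced by a property of the *clipped benchmark*

$$\bar Y:=\min\{b,\max\{a,Y\}\}.$$

The reason is that a multiplier charges only thresholds which maximize $f_N(z,\cdot)$. At such a threshold the sampled outcome cannot be more concentrated than the sampled $\bar Y$ (Lemma 2.1). For decisions in a compact set, this leads to three results.

1. Under an integrable envelope, the normalized true KKT residual tends to zero with probability one (w.p.1) if $f(\cdot,\eta)$ is differentiable for the at most countably many atoms $\eta$ of $\bar Y$ (Theorem 3.1).
2. For bounded data, with Lipschitz gradients or linear outcomes, the residual obeys explicit finite sample bounds (Theorems 4.1 and 4.2).
3. If the benchmark is compatible with Slater's condition, the hypothesis in item 1 cannot be dropped at any single atom (Theorem 5.1). The rates in item 2 are attained in the ranges of $n$ and $N$ given in Theorem 5.2.

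Section 2 sets out the optimality conditions. Sections 3 and 4 treat almost sure convergence and rates, and Section 5 proves the lower bounds.

## 2 Optimality conditions

### 2.1 Notation and preliminaries

We write $P\varphi$ for the expectation of $\varphi(\xi)$ and $P_N\varphi$ for its sample average. We often abbreviate $G(z,\xi)$ to $G(z)$. Gradients and Clarke subdifferentials $\partial$ are taken in $z$. The norm is Euclidean unless stated otherwise, and $\mathcal N_{Z_0}$ is the normal cone.

For sets, $\mathbb D(A,B):=\sup_{x\in A}\operatorname{dist}(x,B)$, with $\sup\emptyset=0$ and $\operatorname{dist}(x,\emptyset)=\infty$. A *multiplier* is a finite nonnegative Borel measure $\mu$ on $[a,b]$, and $\|\mu\|:=\mu([a,b])$. Probabilities of exceptional sets are outer probabilities when necessary. Finally,

$$x_-:=(-x)_+,\qquad \bar x:=\min\{b,\max\{a,x\}\},\qquad k_t(x):=e^{-|x|/t}.$$

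Throughout, $\mathcal Z\subset Z_0$ is a fixed compact set and the following holds.

**Assumption 2.1** *$Y$, $G$ and $H$ are measurable in $\xi$, and $G$ and $H$ are continuously differentiable in $z$. An integrable function $\kappa(\xi)$ bounds $|Y|$, $|G|$, $|H|$, $\|\nabla G\|$ and $\|\nabla H\|$ for all $z$ in a neighborhood of $\mathcal Z$.*

The next lemma is the basis of the paper. It holds for every probability measure, so it applies to $P_N$ as well as to $P$.

**Lemma 2.1** *Let $X$ and $Y$ be integrable under a probability measure $R$. Suppose that $\eta$ maximizes $\tau\mapsto R[(\tau-X)_+-(\tau-Y)_+]$ over $[a,b]$. Then*

$$R\,k_t(X-\eta)\le R\,k_t(\bar Y-\eta),\qquad\forall t>0. \tag{2.1}$$

*In particular, $R(X=\eta)\le R(\bar Y=\eta)$.*

**Proof.** For $\tau\in[a,b]$ and real $x$,

$$(\tau-x)_+=(\tau-\bar x)_++(a-x)_+. \tag{2.2}$$

Hence $\eta$ also maximizes $g(\tau):=R[(\tau-\bar X)_+-(\tau-\bar Y)_+]$ over $[a,b]$. Since $g$ is constant on $(-\infty,a]$ and on $[b,\infty)$, the point $\eta$ maximizes $g$ over $\mathbb R$. Thus $g(\eta+s)+g(\eta-s)-2g(\eta)\le0$ for all $s>0$, which reads

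$$R(s-|\bar X-\eta|)_+\le R(s-|\bar Y-\eta|)_+.$$

Integrate this inequality against $t^{-2}e^{-s/t}\,ds$. Since $\int_0^\infty(s-|x|)_+t^{-2}e^{-s/t}ds=k_t(x)$ and $|\bar X-\eta|\le|X-\eta|$, we obtain (2.1). The last assertion follows as $t\downarrow0$. ∎

Comparing second differences at a contact point is a familiar device in obstacle problems. Contact points of integrated distribution functions also play a central role in martingale transport [1]. Here the device supplies a margin condition that would otherwise have to be assumed.

### 2.2 True problem

By [4, Theorems 2.3.10 and 2.7.2], $f(\cdot,\eta)$ is Clarke regular at each $z\in\mathcal Z$, and

$$\partial f(z,\eta)=\big\{-P[\theta\,\nabla G(z)]:\ \theta\text{ measurable},\ \mathbf 1\{G(z)<\eta\}\le\theta\le\mathbf 1\{G(z)\le\eta\}\big\}. \tag{2.3}$$

Following [7, 16], we call $(z,\mu)$ a *KKT pair* of (1.2) if

$$0\in\nabla h(z)+\int\partial f(z,\eta)\,\mu(d\eta)+\mathcal N_{Z_0}(z),\qquad f(z,\cdot)\le0,\qquad\int f(z,\eta)\,\mu(d\eta)=0, \tag{2.4}$$

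where the first integral is Aumann's. The *true KKT residual* is

$$r(z,\mu):=\operatorname{dist}\Big(0,\nabla h(z)+\int\partial f(z,\eta)\mu(d\eta)+\mathcal N_{Z_0}(z)\Big)+\max_{\eta\in[a,b]}f(z,\eta)_++\int|f(z,\eta)|\,\mu(d\eta).$$

It vanishes exactly at KKT pairs. The *no nonzero abnormal multiplier constraint qualification* (NNAMCQ) holds at $z$ if no $\mu\ne0$ satisfies (2.4) with $\nabla h(z)$ deleted.

We need a scalar form of the inclusion in (2.4). With $g:=-u^T\nabla G(z)$, put

$$s(z,\eta,u):=g_+\mathbf 1\{G(z)\le\eta\}-g_-\mathbf 1\{G(z)<\eta\}.$$

By (2.3), $Ps(z,\eta,\cdot)$ is the support function of $\partial f(z,\eta)$. The Aumann integral in (2.4) is compact and convex, and its support function is the integral of these support functions [3]. By separation, the inclusion is equivalent to

$$\nabla h(z)^T(z'-z)+\int Ps(z,\eta,z'-z)\,\mu(d\eta)\ge0,\qquad\forall z'\in Z_0. \tag{2.5}$$

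The following assumption is used only where it is invoked.

**Assumption 2.2** *For every atom $\eta$ of $\bar Y$, the function $f(\cdot,\eta)$ is differentiable at each point of $\mathcal Z$.*

**Proposition 2.1** *Under Assumption 2.2, $\partial f(z,\eta)$ is a singleton whenever $z\in\mathcal Z$ and $\eta$ maximizes $f(z,\cdot)$ over $[a,b]$.*

**Proof.** If $\eta$ is an atom of $\bar Y$, this follows from differentiability and Clarke regularity. Otherwise $P(G(z)=\eta)=0$ by Lemma 2.1, and (2.3) applies. ∎

### 2.3 SAA problem

Formulas (2.3)–(2.5), with $P_N$ in place of $P$, describe the KKT pairs of (1.3). Let $\mathcal K_N$ and $\mathcal K$ be the sets of KKT pairs of (1.3) and (1.2) with $z\in\mathcal Z$. Our object of study is

$$\Gamma_N:=\sup_{(z,\mu)\in\mathcal K_N}\frac{r(z,\mu)}{1+\|\mu\|}.$$

Let $\mathcal A_N$ be the set of $(z,\eta)$ such that $z\in\mathcal Z$ and $\eta$ maximizes $f_N(z,\cdot)$ over $[a,b]$. Define

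$$\Delta_N:=\sup\{\|\zeta-\zeta'\|:\ (z,\eta)\in\mathcal A_N,\ \zeta\in\partial f_N(z,\eta),\ \zeta'\in\partial f(z,\eta)\},$$

$$\mathcal E_N:=\sup_{\mathcal Z}\|\nabla h_N-\nabla h\|+\sup_{\mathcal Z\times[a,b]}|f_N-f|.$$

**Proposition 2.2** $\Gamma_N\le\Delta_N+\mathcal E_N$.

**Proof.** Let $(z,\mu)\in\mathcal K_N$. The measure $\mu$ is carried by $\{\eta:f_N(z,\eta)=0\}$, and each such $\eta$ has $(z,\eta)\in\mathcal A_N$. In the SAA inclusion, replace the selection of $\partial f_N(z,\cdot)$ by the measurable selection $\eta\mapsto-P[\nabla G(z)\mathbf 1\{G(z)\le\eta\}]$ of $\partial f(z,\cdot)$. This bounds the first term of $r(z,\mu)$ by $\|\nabla h_N(z)-\nabla h(z)\|+\|\mu\|\Delta_N$. The other two terms add up to at most $(1+\|\mu\|)\sup|f_N-f|$. ∎

## 3 Almost sure convergence

Let $\mathcal K_N^M$ and $\mathcal K^M$ consist of the pairs in $\mathcal K_N$ and $\mathcal K$ with $\|\mu\|\le M$. On the compact space $\mathcal Z\times\{\|\mu\|\le M\}$ we fix a metric that induces convergence of $z$ and weak convergence of $\mu$.

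**Theorem 3.1** *Let Assumption 2.1 hold.*

*(i) For every $M$, $\mathbb D(\mathcal K_N^M,\mathcal K^M)\to0$ w.p.1. If NNAMCQ holds at every feasible point of $\mathcal Z$, then there is an $M$ such that w.p.1 $\mathcal K_N=\mathcal K_N^M$ for all large $N$.*

*(ii) If Assumption 2.2 holds, then $\Delta_N\to0$ and $\Gamma_N\to0$ w.p.1. This is the case, in particular, whenever $\bar Y$ has no atoms.*

*(iii) Suppose that $\mathbb Ee^{\lambda\kappa}<\infty$ for some $\lambda>0$. For all $\alpha,M>0$ there are $C,\beta>0$ such that*

$$\operatorname{Prob}\{\mathbb D(\mathcal K_N^M,\mathcal K^M)>\alpha\}\le Ce^{-\beta N}.$$

*Under Assumption 2.2, bounds of the same form hold for $\Delta_N$ and $\Gamma_N$.*

Parts (i) and (iii) give the conclusions of [16, Theorems 3.1 and 4.2] without differentiability of $f$, bounded support or any condition on $\nabla_\xi G$. Their proof adapts the known graphical argument [10, 15] to measure-valued multipliers. The new ingredient enters in part (ii).

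**Proof.** With $g=-u^T\nabla G(z)$, define

$$s_l(z,\eta,u):=g_+\min\{1,(1+l(\eta-G(z)))_+\}-g_-\min\{1,l(\eta-G(z))_+\}.$$

These functions are continuous in $(z,\eta,u)$, positively homogeneous in $u$ and bounded by $\kappa\|u\|$. Moreover $s_l\downarrow s$ as $l\to\infty$. Call a sample *$m$-accurate* if

$$\mathcal E_N\le\frac1m\quad\text{and}\quad\max_{l\le m}\ \sup_{z\in\mathcal Z,\ \eta\in[a,b],\ \|u\|\le1}|(P_N-P)s_l(z,\eta,u)|\le\frac1m.$$

Every integrand in this definition is continuous in a compact parameter and dominated by a multiple of $\kappa$. Taking suprema and infima over small parameter balls covers each family by finitely many brackets of arbitrarily small mean width. Hence, for fixed $m$, the strong law shows that w.p.1 the sample is $m$-accurate for all large $N$. Under the hypothesis of (iii), Cramér's bound shows that it fails to be $m$-accurate with exponentially small probability.

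It therefore suffices to prove the assertions along an arbitrary deterministic sequence of samples whose $m$th member is $m$-accurate. Indeed, an argument by contradiction then gives, for each $\alpha$, an $m$ such that all $m$-accurate samples have error at most $\alpha$. It also gives an $m$ and a multiplier bound common to all $m$-accurate samples. We index the objects belonging to such a sequence by $m$.

Part (i). Let $(z_m,\mu_m)\in\mathcal K_m^M$ converge to $(z,\mu)$ along a subsequence. Feasibility and complementarity pass to the limit, because $f_m\to f$ uniformly and $f$ is continuous. Fix $z'\in Z_0$ and $l$. By (2.5) and $s\le s_l$,

$$0\le\nabla h_m(z_m)^T(z'-z_m)+\int P_ms_l(z_m,\eta,z'-z_m)\,\mu_m(d\eta).$$

The integrand converges uniformly in $\eta$ to the continuous function $Ps_l(z,\eta,z'-z)$. Let $m\to\infty$ and then $l\to\infty$. Dominated convergence gives (2.5), so $(z,\mu)\in\mathcal K^M$. By compactness, $\mathbb D(\mathcal K_m^M,\mathcal K^M)\to0$.

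Suppose next that $(z_m,\mu_m)\in\mathcal K_m$ and $\|\mu_m\|\to\infty$. Divide by $\|\mu_m\|$ and repeat the argument. The limit is an abnormal multiplier of mass one at a feasible point of $\mathcal Z$, which NNAMCQ excludes.

Part (ii). Take $(z_m,\eta_m)\in\mathcal A_m$, $\zeta_m\in\partial f_m(z_m,\eta_m)$ and $\zeta_m'\in\partial f(z_m,\eta_m)$. For all $l$ and $u$,

$$u^T\zeta_m\le P_ms_l(z_m,\eta_m,u),\qquad u^T\zeta_m'\le Ps_l(z_m,\eta_m,u).$$

In particular, all four sequences are bounded. Let $(z,\eta,\zeta,\zeta')$ be a cluster point. Letting $m\to\infty$ and then $l\to\infty$ shows that $\zeta,\zeta'\in\partial f(z,\eta)$. By uniform convergence, $\eta$ maximizes $f(z,\cdot)$. Proposition 2.1 gives $\zeta=\zeta'$. Thus $\Delta_m\to0$, and $\Gamma_m\to0$ by Proposition 2.2.

Part (iii) follows from the reduction above. ∎

When $\bar Y$ has no atoms, $G$ may be built from the counterexample of [17], so that $\partial f_N$ does not converge uniformly on $\mathcal Z\times[a,b]$. The theorem says that this failure does not occur at the thresholds which enter the KKT system.

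## 4 Exponential rate of convergence

To obtain explicit rates we assume bounded data.

**Assumption 4.1** *There is a $K\ge1$ such that $|a|,|b|,|Y|,|G(z,\xi)|\le K$ for all $z\in\mathcal Z$ and all $\xi$, and one of the following holds.*

*(a) (Smooth case.) $\mathcal Z$ lies in the Euclidean ball of radius $K$. On $\mathcal Z$, the gradients $\nabla G$ and $\nabla H$ are bounded by $K$, and $G$, $\nabla G$ and $\nabla H$ are $K$-Lipschitz in $z$.*

*(b) (Portfolio case.) $\mathcal Z\subset\{\|z\|_1\le K\}$, and*

$$G=g_0(\xi)+z^Tg_1(\xi),\qquad H=h_0(z)+z^Tg_2(\xi),\qquad\|g_1\|_\infty,\|g_2\|_\infty\le K.$$

*In this case $r$, $\Gamma_N$, $\Delta_N$ and $\mathcal E_N$ are defined with the maximum norm.*

In this section $C$ denotes constants that depend only on $K$, unless stated otherwise. The rates are governed by the nondecreasing modulus

$$\omega(t):=t+\sup_{\eta\in[a,b]}\min\Big\{Pk_t(\bar Y-\eta),\ \sup_{z\in\mathcal Z}Pk_t(G(z)-\eta)\Big\},\qquad0<t\le1.$$

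Because of the minimum, the outcome matters only at thresholds where the benchmark is concentrated.

**Proposition 4.1** *(i) If $\bar Y$ has a density bounded by $L_0$, then $\omega(t)\le(1+2L_0)t$, whatever $G$ is.*

*(ii) Suppose that the law of $Y$ has a density bounded by $L_0$ on $(a,b)$. Suppose also that $P(|G(z)-c|\le s)\le L_0s$ for all $z\in\mathcal Z$, all $s>0$ and each $c\in\{a,b\}$ which is an atom of $\bar Y$. Then*

$$\omega(t)\le2(1+L_0)\,t\log(e/t)\le4(1+L_0)\sqrt t.$$

**Proof.** Part (i) follows from $\int k_t=2t$.

Part (ii). If $\eta$ is at distance at least $t\log(1/t)$ from every atom of $\bar Y$, then $Pk_t(\bar Y-\eta)\le2L_0t+t$. Otherwise $|\eta-c|<t\log(1/t)$ for some atom $c$, and

$$Pk_t(G(z)-\eta)=\int_0^\infty e^{-v}P(|G(z)-\eta|\le vt)\,dv\le L_0(t+|\eta-c|)\le L_0t\log(e/t).\qquad∎$$

Define a dimension parameter $d$ and, for $\nu\ge d$, a resolution $t(\nu)\in(0,1]$ by

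$$d:=n,\quad t(\nu):=e^{-\nu/n}\quad\text{in case (a)};\qquad d:=\log(3n),\quad t(\nu):=\sqrt{d/\nu}\quad\text{in case (b)}.$$

The next lemma discretizes both cases in the same form. Case (b) is Maurey's sampling argument, as used for margin bounds in [14]. The symbol $\tilde{\mathbb E}$ denotes expectation over an auxiliary randomization, with $\xi$ and the sample held fixed.

**Lemma 4.1** *Let Assumption 4.1 hold, let $\nu\ge d$ and put $t=t(\nu)$. There is a deterministic finite set $T\subset\mathbb R^n\times[a,b]$, with $\log|T|\le C\nu$ and $\|\nabla G\|\le K$ on $T$, which has the following property. Every $(z,\eta)\in\mathcal Z\times[a,b]$ admits a random element $(\tilde z,\tilde\eta)$ of $T$ such that, for all $\xi$,*

$$|\tilde\eta-\eta|\le t,\qquad\|\nabla G(\tilde z)-\nabla G(z)\|\le t,$$

$$e^{-2}k_t(G(z)-\eta)\le\tilde{\mathbb E}\,k_t(G(\tilde z)-\tilde\eta)\le e^2k_t(G(z)-\eta), \tag{4.1}$$

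*and, for every $\theta$ as in (2.3),*

$$\tilde{\mathbb E}\,\big|\theta-\mathbf 1\{G(\tilde z)\le\tilde\eta\}\big|\le e^2k_t(G(z)-\eta). \tag{4.2}$$

*In case (b), gradients are measured in the maximum norm.*

**Proof.** Let $\tilde\eta$ be a nearest point of a $t$-net of $[a,b]$. In case (a), let $\tilde z$ be a nearest point of a $(t/K)$-net of $\mathcal Z$ with at most $(1+2K^2/t)^n$ elements.

In case (b), let $\tilde z$ be the average of $m=\lceil2K^4/t^2\rceil$ independent vectors. Each equals $K\operatorname{sign}(z_j)$ times the $j$th unit vector with probability $|z_j|/K$, and equals $0$ with the remaining probability. Then $\tilde{\mathbb E}\tilde z=z$, and $\tilde z$ ranges over a fixed set of at most $(2n+1)^m$ points. Hoeffding's lemma gives

$$\tilde{\mathbb E}\,e^{|G(\tilde z)-G(z)|/t}\le2e^{K^4/(2mt^2)}\le2e^{1/4}\le e.$$

In both cases $\log|T|\le C\nu$, and $D:=|G(\tilde z)-G(z)|+|\tilde\eta-\eta|$ satisfies $\tilde{\mathbb E}e^{D/t}\le e^2$. By Jensen's inequality, $\tilde{\mathbb E}e^{-D/t}\ge e^{-2}$. The ratio of the two kernels in (4.1) lies in $[e^{-D/t},e^{D/t}]$, which proves (4.1). The difference in (4.2) vanishes unless $D\ge|G(z)-\eta|$, so Markov's inequality proves (4.2). ∎

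**Theorem 4.1 (Finite sample bound)** *Let Assumption 4.1 hold and let $\nu\ge d$. Put $\nu_j:=2^j\nu$ and $t_j:=t(\nu_j)$. With probability at least $1-2e^{-\nu}$, for every integer $J\ge0$,*

$$\max\{\Delta_N,\Gamma_N\}\le C\bigg(\sqrt{\frac\nu N}+\sum_{j=0}^{J-1}\sqrt{\frac{\omega(t_j)\nu_j}N}+\omega(t_J)+\frac{\nu_J}N\bigg). \tag{4.3}$$

The proof is a chaining argument in the spirit of [12]. The index set $\mathcal A_N$ is random, and the variances in the chain are controlled through Lemma 2.1 applied to $P_N$.

**Proof.** *Step 1: a good event.* Choose a set $\mathcal U$ with $\log|\mathcal U|\le Cd$ and

$$\tfrac12\|v\|\le\max_{u\in\mathcal U}|u^Tv|\le\|v\|,\qquad\forall v\in\mathbb R^n.$$

In case (a) take a $1/2$-net of the unit sphere, and in case (b) the coordinate vectors. Let $T_j$ be the set of Lemma 4.1 for $\nu_j$, and write $\varphi_{z,\eta,u}:=u^T\nabla G(z)\mathbf 1\{G(z)\le\eta\}$. Let $\Psi_j$ consist of the functions

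$$k_{t_j}(G(z')-\eta'),\qquad k_{t_j}(\bar Y-\eta'),\qquad\varphi_{z',\eta',u},\qquad\varphi_{z',\eta',u}-\varphi_{z'',\eta'',u},$$

where $(z',\eta')\in T_j$, $(z'',\eta'')\in T_{j-1}$ and $u\in\mathcal U$. The last type is omitted for $j=0$.

These functions are bounded by $2K$, so their variances are at most $2K\,P|\psi|$. Also $\log|\Psi_j|\le C\nu_j$. By Bernstein's inequality and a union bound, outside an event of probability at most $\sum_je^{-2\nu_j}\le e^{-\nu}$,

$$|(P_N-P)\psi|\le C\big(\sqrt{P|\psi|\,\nu_j/N}+\nu_j/N\big),\qquad\forall j\ge0,\ \psi\in\Psi_j. \tag{4.4}$$

Assume (4.4) from now on.

*Step 2: little mass lies near a maximizing threshold.* For nonnegative $\psi\in\Psi_j$, (4.4) gives

$$P\psi\le2P_N\psi+C\nu_j/N,\qquad P_N\psi\le2P\psi+C\nu_j/N.$$

Average these inequalities over the random element of Lemma 4.1. Use (4.1) for the outcome and $|\tilde\eta-\eta|\le t_j$ for the benchmark. For every $(z,\eta)\in\mathcal Z\times[a,b]$, and for both $\psi=k_{t_j}(G(z)-\eta)$ and $\psi=k_{t_j}(\bar Y-\eta)$, we obtain

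$$P\psi\le C(P_N\psi+\nu_j/N),\qquad P_N\psi\le C(P\psi+\nu_j/N). \tag{4.5}$$

Now fix $(z,\eta)\in\mathcal A_N$. Lemma 2.1 with $R=P_N$, followed by (4.5), gives

$$P_Nk_{t_j}(G(z)-\eta)\le P_Nk_{t_j}(\bar Y-\eta)\le C\big(Pk_{t_j}(\bar Y-\eta)+\nu_j/N\big).$$

By (4.5), the left side is also at most $C(Pk_{t_j}(G(z)-\eta)+\nu_j/N)$. Take the smaller of the two bounds and apply (4.5) once more. This yields

$$(P+P_N)\,k_{t_j}(G(z)-\eta)\le C\delta_j,\qquad\delta_j:=\omega(t_j)+\nu_j/N. \tag{4.6}$$

Note that $t_j\le\delta_j$ and $\delta_{j+1}\le2\delta_j$.

*Step 3: chaining.* Let $\zeta=-P_N[\theta\nabla G(z)]$ and $\zeta'=-P[\theta'\nabla G(z)]$, with $\theta,\theta'$ as in (2.3), and fix $u\in\mathcal U$. Put

$$\varphi:=\theta\,u^T\nabla G(z),\qquad\varphi':=\theta'u^T\nabla G(z),\qquad\varphi_j:=\varphi_{\tilde z_j,\tilde\eta_j,u},$$

where $(\tilde z_j,\tilde\eta_j)\in T_j$ are independent random approximations of $(z,\eta)$ from Lemma 4.1. By that lemma and (4.6),

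$$\tilde{\mathbb E}P_N|\varphi-\varphi_j|+\tilde{\mathbb E}P|\varphi'-\varphi_j|\le2t_j+Ke^2(P+P_N)k_{t_j}(G(z)-\eta)\le C\delta_j. \tag{4.7}$$

In particular, $\tilde{\mathbb E}P|\varphi_{j+1}-\varphi_j|\le C\delta_j$. Decompose

$$u^T(\zeta'-\zeta)=P_N(\varphi-\varphi_J)+P(\varphi_J-\varphi')+(P_N-P)\varphi_0+\sum_{j=0}^{J-1}(P_N-P)(\varphi_{j+1}-\varphi_j),$$

take absolute values and apply $\tilde{\mathbb E}$. By (4.7), the first two terms contribute at most $C\delta_J$. By (4.4), the third contributes at most $C(\sqrt{\nu/N}+\nu/N)$. By (4.4) and Jensen's inequality, the $j$th summand contributes at most

$$C\big(\sqrt{\delta_j\nu_j/N}+\nu_j/N\big)\le C\big(\sqrt{\omega(t_j)\nu_j/N}+\nu_j/N\big).$$

Since $\sum_{j<J}\nu_j\le\nu_J$, this proves (4.3) for $\Delta_N$.

*Step 4: the remaining errors.* Standard bounds [2, Chapters 11 and 13] give $\mathbb E\,\mathcal E_N\le C\sqrt{d/N}$. In case (a), the integrand of $f$ and the functions $u^T\nabla H$ are bounded and Lipschitz in a bounded parameter of dimension at most $2n$, so Dudley's entropy bound applies. In case (b), symmetrization and contraction remove the positive parts and leave maxima of $O(n)$ bounded Rademacher averages.

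By the bounded differences inequality, $\mathcal E_N\le C\sqrt{\nu/N}$ with probability at least $1-e^{-\nu}$. Proposition 2.2 completes the proof. ∎

We can now state the main quantitative result.

**Theorem 4.2** *Let Assumption 4.1 hold and let $L\ge1$. In each of the cases below,*

$$\operatorname{Prob}\big\{\max\{\Delta_N,\Gamma_N\}>C\rho_N+\alpha\big\}\le2e^{-N\alpha^2/C},\qquad\forall N\ge1,\ \alpha>0. \tag{4.8}$$

*(i) In the smooth case, if $\omega(t)\le Lt^\gamma$ with $0<\gamma\le1$, then*

$$\rho_N=\sqrt{\frac{n\log(eL)}{\gamma N}}.$$

*(ii) In the smooth case, if $\omega(t)\le L\log^{-\beta}(e/t)$ with $\beta>0$ and $\beta\ne1$, then*

$$\rho_N=(n/N)^{\min\{1/2,\ \beta/(1+\beta)\}},$$

*and $C$ depends also on $L$ and $\beta$.*

*(iii) In the portfolio case, if $\omega(t)\le Lt$, then*

$$\rho_N=\Big(\frac{L^2\log(3n)}N\Big)^{1/3}.$$

**Proof.** In each case there are $A\ge d$ and $\beta\ne1$ such that $\omega(t(\nu))\le(A/\nu)^\beta$ for all $\nu\ge A$.

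- In (i), take $A=2n\log(eL)/\gamma$ and $\beta=2$. Indeed, $Le^{-\gamma\nu/n}\le e^{-2\nu/A}\le(A/\nu)^2$.
- In (ii), take $A=L^{1/\beta}n$.
- In (iii), take $A=L^2d$ and $\beta=1/2$.

Put $\rho:=(A/N)^{\min\{1/2,\beta/(1+\beta)\}}$, so that $\rho\le C\rho_N$. Let $\tau>0$ and $\nu:=A+\tau$. It suffices to show that $\max\{\Delta_N,\Gamma_N\}\le C(\rho+\sqrt{\tau/N})$ with probability at least $1-2e^{-\tau}$. If $\nu>N$, this follows from the deterministic bound $\Delta_N+\mathcal E_N\le C$. So let $\nu\le N$, in which case

$$\nu/N\le\sqrt{\nu/N}\le\rho+\sqrt{\tau/N}.$$

Apply (4.3) with the least $J\ge0$ such that $\nu_J\ge N\rho$. Then

$$\nu_J/N\le\max\{2\rho,\nu/N\},\qquad\omega(t_J)\le(A/(N\rho))^\beta\le\rho.$$

The $j$th summand in (4.3) is at most $\sqrt{A/N}\,(\nu_j/A)^{(1-\beta)/2}$. For $\beta>1$, these bounds decrease geometrically and the first is at most $\rho$. For $\beta<1$, they increase geometrically, and the last is at most $\rho$ because $\nu_{J-1}<N\rho$. In either case the sum is at most $C\rho$. ∎

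By Proposition 4.1, parts (i) and (iii) apply to every outcome satisfying Assumption 4.1 as soon as $\bar Y$ has a bounded density. Part (i) also covers a benchmark of bounded density whose support extends beyond $[a,b]$, under a condition on $G$ at the two end points only.

Residual bounds transfer to distances through an error bound. Let $Z^*$ be the set of true stationary points, and suppose that $\operatorname{dist}(z,Z^*)\le\lambda\,r(z,\mu)$ whenever $z\in\mathcal Z$ and $\|\mu\|\le M$. Then, with probability at least $1-2e^{-N\alpha^2/C}$, every pair in $\mathcal K_N^M$ satisfies

$$\operatorname{dist}(z,Z^*)\le\lambda(1+M)(C\rho_N+\alpha).$$

## 5 Sharpness of the results

Put $\bar\varepsilon:=\varepsilon+\mathbb E(a-Y)_+$. Since $f(z,a)\ge-\bar\varepsilon$, Slater's condition can hold only if $\bar\varepsilon>0$. In this section $\mathcal Z=Z_0$. The lower bounds concern $\inf_\mu r(z_N,\mu)$, so they cannot be repaired by choosing another multiplier.

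**Theorem 5.1** *Let an integrable benchmark law, $[a,b]$ and $\varepsilon$ be given with $\bar\varepsilon>0$. Let $c$ be an atom of $\bar Y$, of mass $p$. There is a problem (1.2) with these data and $n=3$ such that:*

*(i) Assumption 2.1 and Slater's condition hold, and $f(\cdot,\eta)$ is differentiable on $Z_0$ for every $\eta\ne c$;*

*(ii) w.p.1, for all large $N$, problem (1.3) has a KKT pair $(z_N,\mu_N)$ such that $z_N$ is a local minimizer, $\|\mu_N\|\le2$ and $\inf_\mu r(z_N,\mu)\ge p/16$.*

*Consequently, when $\bar\varepsilon>0$, the convergence $\Gamma_N\to0$ holds w.p.1 for all problems with the given data that satisfy Assumption 2.1 if and only if $\bar Y$ has no atoms.*

**Theorem 5.2** *There are absolute constants $K$ and $c_0>0$ with the following property. In each case below there is a problem, depending on $n$ and $N$, which has $[a,b]=[-1,1]$ and $\varepsilon=1$ and satisfies Assumption 4.1 and Slater's condition. With probability at least $1/2$, its SAA has a KKT pair with $\|\mu_N\|\le2$ and $\inf_\mu r(z_N,\mu)\ge c_0\rho$.*

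*(i) For $8\le n\le N$: the smooth case, with $\omega(t)\le2t$ and $\rho=\sqrt{n/N}$.*

*(ii) For $0<\beta<1$ and $3\le n\le c_0N$: the smooth case, with $\omega(t)\le6\log^{-\beta}(e/t)$ and $\rho=(n/N)^{\beta/(1+\beta)}$.*

*(iii) For $L\ge1$, $n\ge N^2$ and $\rho:=(L^2\log(3n)/N)^{1/3}\le c_0$: the portfolio case, with $\omega(t)\le2Lt$.*

The examples attach independent random signs to different decisions. We take this idea, and its realization by disjoint bumps, from Tian and Royset [17]. The additional task is to produce an exact KKT pair under a continuum of constraints with a prescribed benchmark.

### 5.1 A common construction

Fix $c\in[a,b]$ and $t\ge0$, and put

$$p:=P(|\bar Y-c|\le t)>0,\qquad q:=P(\bar Y\le c+t)\ge p.$$

Let $\xi$ consist of the following independent variables: $Y$, a fair bit $\chi$, a variable $S$ uniform on $[-1,1]$, a variable $U$ uniform on $[1,2]$, and fair signs $\sigma_1,\sigma_2,\dots$. The signs can be encoded as the binary digits of one uniform variable. Define the disjoint events

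$$E_0:=\{\chi=0,\ \bar Y\le c+t\},\qquad E_1:=\{\chi=1,\ |\bar Y-c|\le t\}.$$

Let $W$ be compact and convex, and let $V(y)=\sum_k\psi_k(y)\sigma_k$ be smooth in $y$, with deterministic $\psi_k$. Assume that

$$|V|\le v\ \text{ on }W,\qquad t+pv\le\bar\varepsilon/8. \tag{5.1}$$

For $z=(x,w,y)\in Z_0:=[0,1]\times[\bar\varepsilon/4,4\bar\varepsilon/q]\times W$, set

$$G:=\bar Y-wU\mathbf 1_{E_0}+(xS+UV(y))\mathbf 1_{E_1},\qquad H:=-\frac p{16}x-qw+h_0(y).$$

At $x=0$ and $w=\bar\varepsilon/4$, identity (2.2) gives $f\le\bar\varepsilon/4+pv-\bar\varepsilon<0$. So Slater's condition holds.

Let $\mathcal G_N$ be the event on which

$$\frac q2\le P_N[U\mathbf 1_{E_0}]\le q,\qquad\frac p4\le P_N(E_1)\le p,\qquad P_N[S_-\mathbf 1_{E_1}]\ge\frac p{16},\qquad|(P_N-P)(a-Y)_+|\le\frac{\bar\varepsilon}4.$$

The first three averages have means $3q/4$, $p/2$ and $p/8$. Hence w.p.1 $\mathcal G_N$ holds for all large $N$. If $Y\ge a$, Chebyshev's inequality gives $\operatorname{Prob}(\mathcal G_N)\ge1-C/(pN)$ with an absolute $C$. The event $\mathcal G_N$ is independent of the signs.

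**Lemma 5.1** *Suppose that $\mathcal G_N$ holds and that $y\in W$ satisfies:*

*(a) $\operatorname{sign}(S)V(y)>2t$ at every sample point in $E_1$;*

*(b) $0\in\nabla h_0(y)-\lambda P_N[U\nabla V(y)\mathbf 1_{E_1\cap\{S<0\}}]+\mathcal N_W(y)$ for all $\lambda\in[1,2]$;*

*(c) $P(E_1\cap\{\bar Y+UV(y)=\eta\})=0$ for all $\eta$.*

*Then (1.3) has a KKT pair with $z_N=(0,w,y)$ for some $w$, $\|\mu_N\|\le2$ and $\inf_\mu r(z_N,\mu)\ge p/16$.*

**Proof.** Let $z=(0,w,y)$. The right derivative of $f_N(z,\cdot)$ on $[a,b)$ is $P_N[\mathbf 1\{G\le\eta\}-\mathbf 1\{\bar Y\le\eta\}]$. The integrand vanishes outside $E_0\cup E_1$. On each of $E_0$ and $E_1$, it is nonnegative for $\eta<c-t$ and nonpositive for $\eta\ge c+t$. Thus $f_N(z,\cdot)$ attains its maximum in $I:=[c-t,c+t]\cap[a,b]$.

For $\eta\in I$, the difference $(\eta-G)_+-(\eta-\bar Y)_+$ lies in $[wU-2t,wU]$ on $E_0$ and in $[-2v,2v]$ on $E_1$. By (2.2) and (5.1),

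$$\Big|\max_\eta f_N(z,\eta)-wP_N[U\mathbf 1_{E_0}]+\bar\varepsilon\Big|\le2t+2pv+\bar\varepsilon/4\le\bar\varepsilon/2.$$

By continuity, the maximum is zero for some $w\in[\bar\varepsilon/(2q),3\bar\varepsilon/q]$. This $w$ is interior to its range and exceeds $2t$. Let $z_N$ be the corresponding point, which is feasible for (1.3), and let $\eta^*\in I$ be an active threshold.

On $E_0$ we have $G<c-t\le\eta^*$. By (a), a sample point in $E_1$ has $G<\eta^*$ if $S<0$, and $G>\eta^*$ if $S>0$. Therefore

$$\partial f_N(z_N,\eta^*)=\Big\{\big(P_N[S_-\mathbf 1_{E_1}],\ P_N[U\mathbf 1_{E_0}],\ -P_N[U\nabla V(y)\mathbf 1_{E_1\cap\{S<0\}}]\big)\Big\}.$$

Let $\mu_N$ place the mass $\lambda:=q/P_N[U\mathbf 1_{E_0}]\in[1,2]$ at $\eta^*$. The $w$-component of the Lagrangian gradient is zero. Its $x$-component is nonnegative, as required at $x=0$. Condition (b) handles the $y$-component. So $(z_N,\mu_N)$ is a KKT pair.

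Now regard $z_N$ as fixed. Under $P$, the variable $S$ has mean zero and is independent of $(G(z_N),\mathbf 1_{E_1})$. By (c) and (2.3), every element of $\partial f(z_N,\eta)$ has $x$-component zero, for every $\eta$. Hence, for any $\mu$, each vector on the right side of the inclusion in (2.4) has $x$-component at most $-p/16$. ∎

We also use a standard estimate, whose short proof we include.

**Lemma 5.2** *Let $1\le l\le m$ and $B\ge100^l$ be integers. Let $X$ be the maximum of $B$ independent sums of $m$ fair signs. Then*

$$\operatorname{Prob}\{X\ge\sqrt{ml}/2\}\ge1-e^{-4},\qquad\mathbb EX\ge\sqrt{ml}/3.$$

**Proof.** Split one sum into $l$ groups, each of size at least $m/(2l)$. The fourth moment of a group sum is at most three times its squared variance. By the Paley–Zygmund inequality and symmetry, each group sum is at least $\sqrt{m/(4l)}$ with probability at least $1/24$. So the whole sum is at least $\sqrt{ml}/2$ with probability at least $24^{-l}$, which gives the first claim. The second follows because $\mathbb EX_-\le2^{1-B}\sqrt m$. ∎

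### 5.2 Proofs of the lower bounds

Fix a smooth function $\psi:\mathbb R\to[0,1]$ which is supported in $(-1,1)$ and equals $1$ on $[-1/2,1/2]$.

**Proof of Theorem 5.1.** In the construction take $t=0$, $v=\bar\varepsilon/8$, $W=[0,1]$, $h_0=0$ and

$$\psi_k(y):=v\,2^{-k^2}\psi(2^{k+2}y-4),\qquad k\ge1.$$

The supports are disjoint, and $V$ is smooth with bounded derivatives. Thus Assumption 2.1 and (5.1) hold.

Part (i). Outside $E_0\cup E_1$ we have $\nabla G=0$. On $E_0$ the law of $G$ has no atoms, since $w>0$. On $E_1$ we have $G=c+xS+UV(y)$, whose only possible atom is $c$. By (2.3), $\partial f(z,\eta)$ is a singleton for $\eta\ne c$, which gives differentiability.

Part (ii). W.p.1, for every $N$ there is a $k$ such that $\sigma_k^i=\operatorname{sign}(S^i)$ for all $i\le N$. Near $y=2^{-k}$ we have $V=v2^{-k^2}\sigma_k$, which is nonzero and constant in $y$. So this $y$ satisfies (a)–(c), and Lemma 5.1 applies for all large $N$. Near $z_N$ the SAA problem does not depend on $y$ and is convex in $(x,w)$. Hence $z_N$ is a local minimizer.

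The final assertion follows from part (ii) and Theorem 3.1(ii). ∎

**Proof of Theorem 5.2.** Recall that the unit ball of $\mathbb R^m$ contains at least $\delta^{-m}$ points at mutual distance at least $\delta$.

Part (i). This bound already comes from the objective. Let $Y$ be uniform on $[-1,1]$ and $G=Y$, so that $f\equiv-1$. Let $z=(x,y)$, with $x\in[0,1]$ and $y$ in the unit ball of $\mathbb R^{n-1}$. Choose $2^{n-1}$ points $y_k$ of this ball at mutual distance at least $1/2$. Put

$$l:=\Big\lfloor\frac{n-1}7\Big\rfloor\ge\frac n{14},\qquad\alpha:=\frac12\sqrt{\frac lN},\qquad H:=x\Big(\sum_k\psi(16\|y-y_k\|^2)\sigma_k-\alpha\Big).$$

By Lemma 5.2, with probability at least $1-e^{-4}$ some $k$ has $P_N\sigma_k\ge\alpha$. Then $z_N=(0,y_k)$ and $\mu_N=0$ form an SAA KKT pair. Since $h=-\alpha x$, we have $\inf_\mu r(z_N,\mu)\ge\alpha$.

In parts (ii) and (iii) we use the construction with $c=0$. Then $\bar\varepsilon=1$ and $q\ge1/2$, so $w\le8$.

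Part (ii). Let $Y$ be symmetric with $P(|Y|\le s)=\log^{-\beta}(e/s)$ for $0<s\le1$. Its density at $x$ is at most $1/(2|x|)$. Hence

$$\omega(s)\le s+P(|Y|\le\sqrt s)+\sqrt s\le6\log^{-\beta}(e/s).$$

Define $t$ by $\log(e/t)=\Lambda:=(48N/n)^{1/(1+\beta)}$. Then $p=\Lambda^{-\beta}\ge\rho/7$ and $pN=n\Lambda/48$. If $c_0$ is small, then $t\le1/32$, $\log(1/t)\ge\Lambda/2$, and $pN$ is as large as we wish.

Let $W$ be the unit ball of $\mathbb R^{n-2}$. It contains $B$ points $y_k$ at mutual distance at least $2\sqrt t$, where

$$B\ge(2\sqrt t)^{-(n-2)}\ge t^{-n/12}\ge e^{2pN}.$$

Take $h_0=0$ and $\psi_k(y):=3t\,\psi(\|y-y_k\|^2/t)$. The supports are disjoint, so the gradient and Hessian of $V$ are bounded by an absolute constant. Thus Assumption 4.1(a) holds, and (5.1) holds with $v=3t$.

On $\mathcal G_N$, at most $pN$ sample points lie in $E_1$. The conditional probability that no $\sigma_k$ agrees with $\operatorname{sign}(S)$ at all of them is at most $\exp(-B2^{-pN})\le\exp(-e^{pN})$. If $\sigma_k$ agrees, then $y_k$ satisfies (a)–(c). Lemma 5.1 gives the result.

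Part (iii). Let $Y$ be uniform on $[-1/L,1/L]$, so that $\omega(s)\le2Ls$. A small $c_0$ forces $N$ to be large. Put

$$B:=\Big\lfloor\frac{n-2}N\Big\rfloor\ge n^{1/3},\qquad l:=\lfloor\log_{100}B\rfloor,\qquad p:=\frac16\Big(\frac{L^2l}N\Big)^{1/3},\qquad t:=\frac pL.$$

Then $P(|Y|\le t)=p$. Up to absolute factors, $l$ equals $\log(3n)$ and $p$ equals $\rho$. For small $c_0$, the number $pN$ is large and $l=216p^3N/L^2\le pN/4$.

Arrange $NB$ coordinates of $y$ in $N$ blocks of size $B$, and fix the other coordinates at zero. Let $W$ consist of the $y\ge0$ whose sum in each block is $1/N$. Take $V(y):=\sum_ky_k\sigma_k$ and $h_0(y):=-4N\|y\|_2^2$. Assumption 4.1(b) holds, and (5.1) holds with $v=1$.

Condition on all variables except the signs, and assume $\mathcal G_N$. Let $m\in[pN/4,pN]$ be the number of sample points in $E_1$. In each block select the first index $k$ maximizing $\sum_{\xi^i\in E_1}\operatorname{sign}(S^i)\sigma_k^i$. Let $y$ give weight $1/N$ to the selected indices.

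At each sample point in $E_1$, the value $\operatorname{sign}(S)V(y)$ is an average of $N$ independent variables with values $\pm1$. By exchangeability and Lemma 5.2, their common mean $\pi$ satisfies

$$\pi\ge\frac13\sqrt{\frac l{pN}}=\frac{\sqrt{216}}3\,t>4t.$$

By Hoeffding's inequality and a union bound, condition (a) fails with probability at most $Ne^{-N\pi^2/8}\le Ne^{-l/(72p)}$. This is below $1/4$ for small $c_0$, because $l$ is at least an absolute multiple of $\log N$.

The gradient $\nabla h_0(y)$ equals $-8$ at the selected indices and $0$ elsewhere. The empirical term in (b) has entries in $[-4,4]$. So the selected entry of their sum is minimal in its block, which is condition (b). Condition (c) holds because $Y$ is atomless and independent of $UV(y)$. Lemma 5.1 completes the proof. ∎

## 6 Concluding remarks

Convergence of the KKT residual requires subgradient convergence only at thresholds where the dominance constraint is tightest. There the constraint itself limits the concentration of the outcome. This is why a condition on the law of one scalar variable can replace structural assumptions on $G$.

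The results also distinguish the two usual relaxations of (1.1). With $\varepsilon=0$, Slater's condition forces $P(Y<a)>0$. Then $a$ is an atom of $\bar Y$, and Theorem 5.1 shows that some hypothesis on $G$ is unavoidable. With $\varepsilon>0$ and an atomless benchmark supported in $[a,b]$, Assumption 2.1 alone suffices.

Some questions remain open. We have not determined the exact rate at $\beta=1$ in Theorem 4.2(ii), or the portfolio rate for every $n<N^2$. Our lower bounds use nonconvex problems with data that are only measurable in $\xi$. They concern the worst KKT pair of the SAA problem, so they do not exclude better rates for global minimizers or for other estimators.
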